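# The Optimal Multi-Scale LDOF Threshold for Atomless Data in $\mathbb R^d$ Is $1-\Theta(1/\sqrt d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hutter and Jin showed that their Local Distance-based Outlier Factor (LDOF), with squared Euclidean distance, tends to $1/2$ in every dimension when the data have a continuous density. We determine how much of this survives for i.i.d. data from an arbitrary atomless distribution on $\mathbb R^d$, with Euclidean or squared Euclidean distance. With a single prescribed neighbourhood size $k=o(N)$, no finite threshold controls false detections. If an object is flagged only when its score is high at all small neighbourhood masses, a distribution-free threshold exists, and the best one is $1-\Theta(1/\sqrt d)$. The upper bound holds at almost every point of every atomless distribution. The matching lower bound is a fractal built from a tree code, on which every point has a high score at every small scale. For squared distance, the best threshold equals $1/2$ if and only if $d=1$. The constants are explicit but not optimised.

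## 1 Introduction

Nearest-neighbour outlier scores, such as the KNN distance [2] and LOF [3], are mostly used for ranking, because their numerical values are hard to compare between datasets. LDOF [1] is a natural candidate for a score with an absolute meaning. It divides the mean distance from an object to its neighbours by the mean distance between those neighbours. For squared Euclidean distance and a continuous density, Zhang, Hutter and Jin showed that it tends to $1/2$ whatever the dimension. They expressed a wish for a threshold valid on all datasets, gave $1$ as an example, and concluded that the threshold depends on the problem.

However, the scattered data that motivate LDOF consist of mini-clusters, and need not look uniform at any scale. A continuous density excludes this behaviour in the limit. This paper asks how far the theory extends without that assumption.

Later theory has mostly concerned other scores. Gu, Akoglu and Rinaldo [5] analyse detectors based on the distance to a measure [4], which corresponds to the numerator of LDOF. Angiulli [6] studies the concentration of outlier scores in high dimension. The closest mathematical work compares the centre of a ball with its centre of mass. Mattila [7] classified the planar measures for which the two always agree on the support. Villa [8], completing a result of Mayboroda and Volberg, characterised rectifiability by their discrepancy, for measures of positive and finite upper density. We know of no published determination of how large this discrepancy can remain, at all small scales, for an arbitrary measure.

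We prove that the optimal distribution-free threshold $\tau_d$ for the multi-scale use of LDOF on atomless data satisfies
$$1-C/\sqrt d\;\le\;\tau_d\;\le\;1-c/\sqrt d$$
with absolute constants $c,C>0$. Thus, in multi-scale use, the threshold $1$ is always valid and never optimal. The distributions that attain the order $1/\sqrt d$ have intrinsic dimension of order $\sqrt d$.

Several tools are borrowed. The upper bound uses a selection argument in the style of Ekeland [9], the Welch bound [10], and the positivity of the kernel $\langle x,y\rangle^3$ [11]. Its main new step shows that scores near $1$ force neighbourhoods to grow very slowly in radius. The lower bound uses tree codes [12] in their random time-invariant linear form [13], and Assouad's cyclic reuse of coordinates [14]. It is related to near-isometric embeddings of doubling ultrametrics [15], but needs near-isometry only on average within each neighbourhood.

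Section 2 describes the obstacles, and Section 3 defines the threshold. Section 4 states the main theorem, proves its upper bound and treats low dimensions. Section 5 gives the matching construction. Section 6 draws the consequences for finite samples, and Section 7 concludes.

## 2 Problem Formulation

Fix $\beta\in[1,2]$ and let $\operatorname{dist}(x,y)=\|x-y\|^\beta$ on $\mathbb R^d$. For an object $x$ whose $k$ nearest neighbours are $y_1,\dots,y_k$,
$$LDOF_k(x)=\frac{\frac1k\sum_i\operatorname{dist}(x,y_i)}{\frac1{k(k-1)}\sum_{i\ne j}\operatorname{dist}(y_i,y_j)} .$$
The data $X_1,\dots,X_N$ are i.i.d. from an atomless Borel probability measure $\mu$, and ties are broken at random. All objects come from the same mechanism, so we count every detection as false.

Two arrangements of mini-clusters cause false detections. The first is a *chain*, in which the gaps between consecutive clusters grow geometrically. An object then sees all earlier clusters as one distant point, and its score is huge. Chains nested inside chains defeat every prescribed size $k=o(N)$ (Theorem 12). It is therefore natural to consult many sizes, and to flag an object only if all of its scores are high.

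The second arrangement is a *hierarchy* of nearly equidistant clusters. Here an object is about as far from its neighbours as they are from each other, so its score is close to $1$ at many sizes. Our question is how well $\mathbb R^d$ can sustain this at all small scales at once.

## 3 Formal Definition of the Universal Threshold

Balls $B(x,r)$ are closed unless stated otherwise.

**Definition 1 (Neighbourhood of mass $p$).** For $0<p<1$, let $r_p(x)$ be the least $r$ with $\mu(B(x,r))\ge p$. The probability measure $\nu_{x,p}$ is defined by letting $p\nu_{x,p}$ equal $\mu$ on the open ball of radius $r_p(x)$ about $x$, a constant multiple of $\mu$ on its boundary, and zero elsewhere.

**Definition 2 (LDOF at mass $p$).**
$$\bar d_p(x)=\int\operatorname{dist}(x,y)\,d\nu_{x,p}(y),\qquad \bar D_p(x)=\iint\operatorname{dist}\,d\nu_{x,p}\,d\nu_{x,p},\qquad L_p(x)=\frac{\bar d_p(x)}{\bar D_p(x)} .$$

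**Definition 3 (Universal threshold).** $\tau_d$ is the least number such that, for every atomless $\mu$ on $\mathbb R^d$,
$$\liminf_{p\to0}L_p(x)\le\tau_d\quad\text{for $\mu$-almost every }x .$$

The measures $p\nu_{x,p}$ increase with $p$, so $\bar d_p(x)$ and $\bar D_p(x)$ are continuous in $p$. Both are positive and Borel in $x$, and $\bar d_p(x)$ is nondecreasing in $p$. Since $\nu_{x,p}$ takes the nearest available mass (compare [4]),
$$\int\operatorname{dist}(x,y)\,d\sigma(y)\ge p\,\bar d_p(x)\quad\text{for every measure $\sigma\le\mu$ of mass $p$.}\tag{1}$$
If $\beta=2$ and $\nu_{x,p}$ has mean $\bar x$ and total variance $V$, then
$$\bar d_p(x)=\|x-\bar x\|^2+V,\qquad L_p(x)=\frac12+\frac{\|x-\bar x\|^2}{2V}.\tag{2}$$

We use one standard fact. Let $\mu(E)>0$, $R>1$ and $\eta>0$. Then there are $x_*\in E$ and arbitrarily small $r$ such that $w=\mu(B(x_*,r))>0$ and
$$\mu(B(x_*,Rr))\le R^{d+1}w,\qquad \mu(B(x_*,Rr)\setminus E)\le\eta w.\tag{3}$$
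Indeed, by Besicovitch's differentiation theorem [16, Ch. 2], almost every $x_*\in E$ is a $\mu$-density point of $E$ with $\liminf_{r\to0}r^{-d}\mu(B(x_*,r))>0$. The latter property prevents the first inequality from failing for all small $r$. Density then gives the second.

## 4 Properties of the Universal Threshold

**Order of the threshold.** The following is our main result.

**Theorem 4 (Optimal threshold in $\mathbb R^d$).** Let $c=10^{-10}$ and $C=4\cdot10^5$. For all $d\ge1$ and $\beta\in[1,2]$:

(a) For every atomless $\mu$ on $\mathbb R^d$ and $\mu$-almost every $x$, there are arbitrarily small $p$ with $L_p(x)<1-c/\sqrt d$.

(b) Some compactly supported atomless $\mu$ on $\mathbb R^d$ has $L_p(x)\ge1-C/\sqrt d$ for every $x$ in its support and every $p\le1/2$.

Hence $1-C/\sqrt d\le\tau_d\le1-c/\sqrt d$.

Part (a) assumes no density, doubling condition or local dimension. We prove it here and prove (b) in Section 5. The idea is to select a neighbourhood that is extremal in both position and mass. If all nearby scores were almost $1$ or higher, its points would be more nearly equidistant than $\mathbb R^d$ allows.

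Put
$$\delta=2c/\sqrt d,\qquad\theta_0=5\cdot10^6\,\delta,\qquad\zeta=\delta/100,\qquad H(t)=t-t^{3/4}.$$
Since $1/(1+\delta)\le1-c/\sqrt d$, it suffices to show that for each $p_0\in(0,1)$ the set
$$E=\{x:\ \bar D_p(x)\le(1+\delta)\bar d_p(x)\text{ for all }p\le p_0\}$$
is null. Suppose that $\mu(E)>0$.

**Lemma 5 (Extremal neighbourhood).** After a dilation of $\mathbb R^d$, there are $x_0\in E$, $p\le p_0$ and $\theta>0$ such that, with $G=E\cap B(x_0,1/\zeta)$:

(i) $\bar d_p(x_0)=1+\zeta$ and $\mu(B(x_0,1/\zeta)\setminus G)\le\zeta p$;

(ii) $t(\bar d_{tp}(y)-1)\ge\theta H(t)$ for all $y\in G$ and $0<t\le1$;

(iii) if $\theta>\theta_0$, then $2p\le p_0$ and (ii) holds for $0<t\le2$.

**Proof.** Let $R=(2/\zeta)\sum_{i\ge0}(1+\zeta)^{-i/2}$. By (3), choose $x_*\in E$ and $r$ so that $p_2=\mu(B(x_*,r))\in(0,p_0]$ and
$$\mu(B(x_*,Rr)\setminus E)\le\zeta p_1,\qquad\text{where } p_1=\tfrac12(1+1/\theta_0)^{-4}p_2 .$$
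Let $b(p)=1-(p_1/p)^{1/4}$, so that $b(p_2/2)=1/(1+\theta_0)$, and define
$$M(y)=\min_{p_1<p\le p_2}\bar d_p(y)/b(p).$$
The minimum exists by continuity, since the ratio diverges as $p\downarrow p_1$. We have $M(x_*)\le(1+\theta_0)r^\beta\le(2r)^\beta$. Also $\inf_yM(y)\ge\inf_y\bar d_{p_1}(y)>0$, because an atomless probability measure has $\sup_y\mu(B(y,h))\to0$ as $h\to0$.

Start at $x_*$. From the current point $x$, move to any $y\in E$ with $\|y-x\|\le M(x)^{1/\beta}/\zeta$ and $M(y)<M(x)/(1+\zeta)$, as long as one exists. Since $M$ is bounded away from zero, this stops at some $x_0$. By the choice of $R$,
$$B(x_0,M(x_0)^{1/\beta}/\zeta)\subseteq B(x_*,Rr).$$

Let $p$ attain $M(x_0)$, put $\theta=1/b(p)-1$, and dilate so that $\bar d_p(x_0)=1+\zeta$. Then $M(x_0)=(1+\zeta)/b(p)\ge1$, which gives (i). Every $y\in G$ has $M(y)\ge1/b(p)$. So for $tp\le p_2$,
$$\bar d_{tp}(y)\ge b(tp)/b(p)=1-\theta(t^{-1/4}-1),$$
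where the case $tp\le p_1$ is trivial because $b(tp)\le0$. This gives (ii). If $\theta>\theta_0$, then $p<p_2/2$, which gives (iii). ∎

Write
$$K=\operatorname{dist}-1,\qquad[\sigma,\sigma']=\iint K\,d\sigma\,d\sigma',\qquad\nu=\nu_{x_0,p},\qquad A(y)=\int K(y,z)\,d\nu(z).$$
Let $\sigma\le\mu/p$ have mass $t$ in the range covered by Lemma 5. By (1),
$$\int K(y,z)\,d\sigma(z)\ \ge\ \begin{cases}\theta H(t),&y\in G,\\-t,&\text{all }y.\end{cases}\tag{4}$$
In particular $A\ge0$ on $G$, and $A\ge-1$ everywhere. Property (i), Markov's inequality and $x_0\in E$ now give
$$\nu(G^c)\le3\zeta,\qquad[\nu,\nu]\le\delta+2\zeta,\qquad\int_GA\,d\nu\le\delta+5\zeta<2\delta.\tag{5}$$

**Lemma 6 (Slow growth).** $\theta\le\theta_0$.

**Proof.** Suppose $\theta>\theta_0$, and let $u=1/100$. Since $H(1)=0$, $H'(1)=\frac14$ and $H''(t)=\frac3{16}t^{-5/4}$,
$$H(1-\eta)\ge-\eta/4\quad(0\le\eta\le1),\qquad H(1+u)\ge u/4+u^2/12.$$
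Put $e(y)=\bar d_{(1+u)p}(y)-1$. By (iii), $e\ge\theta u/5$ on $G$. Let $\gamma$ be the least number with $\nu(G\cap\{e\le\gamma\})\ge1/10$. Then
$$\gamma\ge\theta u/5,\qquad\nu(G\cap\{e<\gamma\})\le1/10.$$
By (5) and Markov's inequality, some $x\in G$ has $e(x)\le\gamma$ and $A(x)\le20\delta$.

Let $\nu^+=(1+u)\nu_{x,(1+u)p}$ and $r=r_{(1+u)p}(x)$. Let $\chi=\nu\wedge\nu^+$ be the common part of the two measures, and write its mass as $1-\eta$.

*Step 1: $\eta\le u$.* The positive measure $\nu^+-\nu_{x,p}$ has mass $u$ and lies in $B(x,r)$. Therefore
$$u(r^\beta-1)\ge(1+u)e(x)-(\bar d_p(x)-1)\ge\theta H(1+u)-A(x).$$
Inside the open ball, $\nu^+=\mu/p\ge\nu$, so $\nu-\chi$ lies outside it. With (4), this gives
$$A(x)\ge\theta H(1-\eta)+\eta(r^\beta-1).$$
Combining the two inequalities, $(1+\eta/u)A(x)\ge\theta\eta u/12$. If $\eta>u$, it follows that $\theta\le24A(x)/u^2\le4.8\cdot10^6\delta<\theta_0$. Hence $\eta\le u$.

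*Step 2: the inner distance of $\nu^+$.* The measure $\sigma=\nu^+-\chi$ has mass at most $2u$, and
$$[\nu^+,\nu^+]=2[\chi,\nu^+]-[\chi,\chi]+[\sigma,\sigma].\tag{6}$$
We bound the four terms. Since $x\in E$,
$$[\nu^+,\nu^+]\le(1+u)^2\big((1+\delta)(1+\gamma)-1\big)\le1.03(\gamma+\delta).$$

The set $G\cap\{e\ge\gamma\}$ has $\chi$-mass at least $1-u-0.1-3\zeta\ge0.88$. Also $e\ge0$ on $G$ and $e\ge-1$ elsewhere. So by (1),
$$[\chi,\nu^+]\ge(1+u)\int e\,d\chi\ge0.88\gamma-4\zeta.$$

By (4) and (5),
$$[\chi,\chi]=[\nu,\nu]-[\nu-\chi,\nu]-[\nu-\chi,\chi]\le\delta+8\zeta+\theta u^2/4.$$

Finally, $\|x-x_0\|\le\int(\|x-z\|+\|z-x_0\|)\,d\nu(z)\le3$, so $\int\|z-x_0\|\,d\nu^+(z)\le5+2\gamma$. Markov's inequality and (i) give $\nu^+(G^c)\le\zeta(6+2\gamma)$. By (4),
$$[\sigma,\sigma]\ge-\theta(2u)^{7/4}-\zeta(6+2\gamma).$$

Substituting into (6), and using $u^2/4+(2u)^{7/4}\le0.11u$, we obtain
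$$0.7\gamma\le3\delta+0.11\,\theta u.$$
Since $\gamma\ge\theta u/5$, this forces $\theta\le10^4\delta<\theta_0$, a contradiction. ∎

**Lemma 7 (Euclidean obstruction).** $\delta+\theta\ge1/(840\sqrt d)$.

**Proof.** For $y\in G$ and $0<t\le1$, the set $\{z:K(y,z)<-\theta(t^{-1/4}-1)\}$ has $\nu$-mass less than $t$. Otherwise a part of $\nu$ of mass $t$ on this set would violate (4). Hence the negative part $K_-$ satisfies
$$\int K_-(y,z)^3\,d\nu(z)\le\theta^3\int_0^1(t^{-1/4}-1)^3\,dt=\theta^3\qquad(y\in G).\tag{7}$$
Together with (5) and $|K|=K+2K_-$, this gives $\int_G\int|K|\,d\nu\,d\nu\le2(\delta+\theta)$.

The set $S_0=G\cap B(x_0,3)$ has $\nu(S_0)\ge1/2$ by Markov's inequality. Let $\nu_0$ be $\nu$ conditioned on $S_0$, and let $W(y,z)=\|y-z\|^2-1$. On $S_0\times S_0$ we have $|W|\le7|K|$ and $W_-\le2K_-$. Thus
$$\iint|W|\,d\nu_0\,d\nu_0\le\Delta:=56(\delta+\theta).$$

Move the origin to the mean of $\nu_0$, and let $V$ be its total variance. Then $\int W(y,z)\,d\nu_0(z)=\|y\|^2+V-1$ and $|2V-1|\le\Delta$. It follows that $\int\big|\|y\|^2-\frac12\big|\,d\nu_0\le\frac32\Delta$. So
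$$S=\big\{y\in S_0:\ \big|\|y\|^2-\tfrac12\big|\le3\Delta\big\}$$
has $\nu(S)\ge1/4$.

Let $Y,Y'$ be independent, with law $\nu$ conditioned on $S$, and put $Q=2\langle Y,Y'\rangle$. Then
$$Q=\|Y\|^2+\|Y'\|^2-1-W(Y,Y')\le6\Delta+2K_-(Y,Y').$$
By (7), $(\mathbb EQ_+^3)^{1/3}\le6\Delta+2\cdot4^{1/3}\theta\le7\Delta$. This one-sided bound becomes two-sided because $\mathbb EQ^3=8\|\mathbb E\,Y^{\otimes3}\|^2\ge0$:
$$\mathbb E|Q|^3=2\,\mathbb EQ_+^3-\mathbb EQ^3\le(9\Delta)^3 .$$
On the other hand, with $\Sigma=\mathbb E\,YY^{\top}$,
$$\mathbb EQ^2=4\operatorname{tr}(\Sigma^2)\ge(2\operatorname{tr}\Sigma)^2/d,\qquad2\operatorname{tr}\Sigma\ge1-6\Delta.$$
Hence $1-6\Delta\le9\Delta\sqrt d$, so $\Delta\ge1/(15\sqrt d)$. ∎

**Proof of Theorem 4(a).** Lemma 6 gives $\delta+\theta\le(5\cdot10^6+1)\delta<1/(840\sqrt d)$. This contradicts Lemma 7, so $\mu(E)=0$. ∎

**Low dimensions.** The limit $1/2$ in [1] does not depend on the dimension. Without a density, this independence already fails in the plane.

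**Theorem 8 (When $1/2$ is universal).** Let $\beta=2$. Then $\tau_1=\frac12$, and $\tau_d\ge\frac12+10^{-6}$ for all $d\ge2$.

On a line, a centre of mass that avoids $x$ must stay on one side of it. In the plane it can travel around $x$.

**Proof.** *The line.* By (2), $\tau_1\ge\frac12$. Suppose $\tau_1>\frac12$. By (2), there are $\mu$, $\varepsilon\in(0,1)$, $p_0$ and a set $E$ of positive measure on which $|\bar x-x|\ge\varepsilon\,\bar d_p(x)^{1/2}$ for all $p\le p_0$. By continuity, the sign of $\bar x-x$ does not depend on $p$. After shrinking $E$ and reflecting, we may take it to be positive. Then, for all $x\in E$ and all $r$ below some $r_0$,
$$\int_{B(x,r)}\big((y-x)-\varepsilon|y-x|\big)\,d\mu(y)\ge0.$$
The weight $1_{B(x,r)}(y)/\max(h,|y-x|)$ is a positive mixture of indicators of such balls. Using this weight and letting $h\to0$ gives
$$\mu[x,x+r]\ge(1+\varepsilon)\,\mu[x-r,x].\tag{8}$$

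Choose an integer $R$ with $(1+\varepsilon/2)^{R-1}>2R^2$, and apply (3) with $\eta=\varepsilon/10$ and $r<r_0$. Let $I\subseteq B(x_*,Rr)$ be an interval of length $r$ and mass at least $w/2$. The rightmost fraction $\varepsilon/4$ of its mass contains some $x\in E$. By (8),
$$\mu[x,x+r]\ge(1+\varepsilon)(1-\varepsilon/4)\mu(I)\ge(1+\varepsilon/2)\mu(I).$$
Start with the heavier half of $B(x_*,r)$ and apply this step $R-1$ times. The result is an interval in $B(x_*,Rr)$ of mass greater than $R^2w$, contradicting (3).

*The plane.* Let $\mu$ be the law of $\sum_{j\ge0}\pm(\mathrm i/100)^j\in\mathbb C$, with independent fair signs. Points whose signs first differ at index $n$ are at distance $2\cdot100^{-n}$, up to a relative error of $1/99$. So each neighbourhood of a support point $x$ consists of a whole cylinder containing $x$ and part of the sibling cylinder.

After a similarity, these two cylinders are centred at $\pm1$. Then $\bar x-x=(1-t)v+tv'$ with $t\le\frac12$, where $v$ and $v'$ point from $x$ to the means of the two parts. The vector $v$ has length at least $0.0098$ and lies within one degree of the imaginary axis. The vector $v'$ lies within one degree of the real axis. Hence $|\bar x-x|\ge1/300$, while $V\le2$. By (2), $L_p(x)\ge\frac12+10^{-6}$. The example embeds in $\mathbb R^d$ for every $d\ge2$. ∎

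## 5 The Tree-Code Distribution and Its Analysis

**Construction.** We imitate a binary hierarchy whose squared distances shrink by a factor $1-1/s$ per level, using $O(s^2)$ coordinates. Let $s\ge2$ be a power of two, and put
$$\lambda=1-1/s,\qquad\rho=\lambda^{1/4},\qquad J=16s,\qquad q=2^{11}s,\qquad\varepsilon=\frac{\rho^J}{1-\rho^J}.$$
Then $\sum_{j\ge0}\rho^j\le4s$. Also $\rho^J\le e^{-4}$, so $\varepsilon\le1/50$.

Let $\mathbb A$ be the $\mathbb F_2$-vector space with $q$ elements. Given $g_0,g_1,\ldots\in\mathbb A$, encode an infinite bit string $a=(a_0,a_1,\dots)$ by
$$h_j(a)=\sum_{i=0}^ja_i\,g_{j-i},\qquad\text{and put}\qquad Z(a)=\sum_{j\ge0}\rho^j\,1[h_j(a)=0].$$

**Lemma 9 (A good code).** The $g_j$ can be chosen so that, for a uniformly random bit string $\xi$,
$$\mathbb E[2^{8Z(\xi)}\mid\xi_0=1]\le2,\qquad\mathbb E\,2^{Z(\xi)/2}\le4,$$
and $\sum_{j<2s}\rho^j1[h_j(a)=0]\le s/4$ for every $a$ with $a_0=1$.

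**Proof.** Take the $g_j$ independent and uniform. For fixed $a$ with $a_0=1$, the symbols $h_j(a)$ are then independent and uniform. So the mean of $2^{8Z(a)}$ is at most
$$\prod_j(1+255\rho^j/q)\le e^{1020s/q}\le2.$$
By Fubini's theorem, some choice of the $g_j$ satisfies the first inequality. Fix it.

If $\xi$ consists of $t$ zeros followed by a string $\xi'$ starting with $1$, then $Z(\xi)\le t+Z(\xi')$. Hence $\mathbb E\,2^{Z/2}\le2\sum_t2^{-t-1}2^{t/2}\le4$.

The truncated sum depends only on $2s$ bits. Given $\xi_0=1$, each such prefix has probability $2^{1-2s}$, so the first inequality bounds that sum by $s/4$. ∎

Index the standard basis of $\mathbb R^{Jq}$ by pairs in $(\mathbb Z/J)\times\mathbb A$. The dimension is $Jq=2^{15}s^2$. Define
$$\Phi_n(a)=\sum_{j\ge n}\lambda^{j/2}\,\mathbf e_{(j\bmod J,\;h_j(a))},$$
and let $\mu$ be the law of $\Phi_0(\xi)$.

**Theorem 10 (High score at every point and scale).** The measure $\mu$ is atomless and compactly supported. For every $\beta\in[1,2]$, every $x$ in its support and every $p\le\frac12$, we have $L_p(x)\ge1-1000/s$.

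Collisions between code symbols distort individual distances. The proof shows that they are too rare to matter in any neighbourhood, even though a neighbourhood selects the points that happen to be close.

**Proof.** *Step 1: collisions.* Distinct levels $i,j\ge0$ that share coordinates have $i+j\ge J$. Hence, for each $j$,
$$\sum_{i\ge0,\ i\ne j,\ i\equiv j\ (\mathrm{mod}\ J)}\lambda^{(i+j)/2}\le\varepsilon\rho^j.\tag{9}$$

Let $b$ have its first $n$ bits fixed and its other bits uniform. Then $h_{n+j}(b)$ is a fixed translate of $h_j(\xi)$, where $\xi$ is the uniform tail of $b$. A system of linear equations has no more solutions than its homogeneous version. So for every finite set $F$ and all symbols $c_j$,
$$\mathbb P[h_{n+j}(b)=c_j\ \forall j\in F]\le\mathbb P[h_j(\xi)=0\ \forall j\in F].\tag{10}$$
The numbers $\pi_j=\mathbb P[h_j(\xi)=0]=1/|\operatorname{span}(g_0,\dots,g_j)|$ are nonincreasing. By Lemma 9 and Jensen's inequality, $\sum_j\rho^j\pi_j=\mathbb EZ\le4$. In particular $\pi_{J-1}\sum_{j\ge0}\rho^j\le4/(1-\rho^J)\le5$.

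Write $\|\Phi_n(a)\|^2=s\lambda^n+I_n(a)$, where $I_n$ collects the terms from pairs of distinct levels. Then $I_n(a)$ is nonincreasing in $n$, and $0\le I_n(a)\le s\lambda^n/10$ by (9). Two levels of $b$ that are at least $J$ apart, and both at least $n$, have equal symbols with probability at most $\pi_{J-1}$. This follows from (10) by conditioning on the bits up to the earlier level. So by (9),
$$\mathbb E\,I_n(b)\le5\varepsilon\lambda^n\le\lambda^n/10.\tag{11}$$

*Step 2: distances from a fixed point.* Fix $x=\Phi_0(a)$. For $y=\Phi_0(b)$ with $b\ne a$, let $n=n(b)$ be the first index at which $a$ and $b$ differ, and put
$$T=\lambda^{-n}\langle\Phi_n(a),\Phi_n(b)\rangle.$$
We claim that
$$0\le T\le s/2,\qquad\mathbb E[2^{4T}\mid n]\le4\quad\text{for uniform }b.\tag{12}$$

Split $T=T_1+T_2$ into the terms from equal levels and from distinct levels. By linearity, $T_1=\sum_j\lambda^j1[h_j(\xi)=0]$, where $\xi$ is $a+b$ with its $n$ leading zeros removed. Lemma 9 gives
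$$T_1\le s/4+s\lambda^{2s}\le0.39s,\qquad\mathbb E[2^{8T_1}\mid n]\le2.$$

By (9), $T_2=\sum_j\varphi_j(h_{n+j}(b))$ for functions $\varphi_j\ge0$ that depend only on $a$ and $n$ and satisfy $\sum_{v\in\mathbb A}\varphi_j(v)\le\varepsilon\rho^j$. So $T_2\le4\varepsilon s\le0.08s$. Write $2^{8\varphi_j}=1+\psi_j$, so that $\sum_v\psi_j(v)\le2^{8\varepsilon\rho^j}-1$. Let $b$ be uniform among the strings that share the first $n$ bits of $a$. Expanding the product and applying (10) to each term gives
$$\mathbb E\prod_j\big(1+\psi_j(h_{n+j}(b))\big)\le\mathbb E\,2^{8\varepsilon Z(\xi)}\le4.$$
Conditioning also on $b_n\ne a_n$ costs a factor of at most $2$. Thus $\mathbb E[2^{8T_2}\mid n]\le8$, and the Cauchy–Schwarz inequality proves (12).

Put $\ell=n+2T$. Since $T\le s/2$, we have $1-T/s\ge e^{-2T/s}\ge\lambda^{2T}$. Therefore
$$\|x-y\|^2=2\lambda^n(s-T)+I_n(a)+I_n(b)\ \ge\ 2s\lambda^{\ell}+I_n(a).\tag{13}$$
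In particular the continuous map $\Phi_0$ is injective. So $\mu$ is atomless, and its support is the compact image of $\Phi_0$.

*Step 3: the numerator.* Choose $m\ge0$ with $2^{-m-2}<p\le2^{-m-1}$, and let $\nu=\nu_{x,p}\le2^{m+2}\mu$. By (12), for every integer $t\ge0$,
$$\mu\{\ell\ge t\}\le2^{-t}+\sum_{n<t}2^{-n-1}\cdot4\cdot4^{n-t}\le3\cdot2^{-t}.$$
Hence $\int\ell\,d\nu\le m+\sum_{j\ge0}\min(1,12\cdot2^{-j})\le m+6$. By (13) and Jensen's inequality,
$$\bar d_p(x)\ge(2s\lambda^{m+6})^{\beta/2}.\tag{14}$$

*Step 4: the denominator.* The cylinder $\{n\ge m\}$ has mass $2^{-m}\ge2p$. By (11), at least half of it has $I_m(b)\le\lambda^m$. All the vectors $\Phi_m$ have nonnegative coordinates, so
$$r_p(x)^2\le\|\Phi_m(a)\|^2+(s+1)\lambda^m=I_m(a)+(2s+1)\lambda^m\le3s\lambda^m.\tag{15}$$
Let $o=x-\Phi_m(a)$. Expanding $\|x-y\|^2$ about $o$ and using (15), we get, for $\nu$-almost every $y$,
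$$\|y-o\|^2\le(s+1)\lambda^m+2\langle y-o,\Phi_m(a)\rangle.\tag{16}$$
We integrate the inner product over two regions.

If $n\ge m$, then $y-o=\Phi_m(b)$. By (9) and (10), the mean of the inner product over this cylinder is at most $\lambda^m\sum_j(1+\varepsilon)\rho^j\pi_j\le5\lambda^m$. On the cylinder, $\nu$ is at most four times the uniform probability measure. The contribution is therefore at most $20\lambda^m$.

If $n<m$, then $y-o\le\Phi_n(b)$ and $0\le\Phi_m(a)\le\Phi_n(a)$ coordinatewise. So the inner product is at most $\lambda^nT$. Comparing (13) with (15), and using $I_n(a)\ge I_m(a)$, gives $\ell\ge m-1$. With $j=m-1-n$, this says $j\le2T\le s$. In particular $\lambda^n\le\lambda^{m-s-1}\le8\lambda^m$. Since $T\,1[T\ge j/2]\le2^{4T-3j/2}$, (12) bounds the contribution by
$$\sum_{j\ge0}8\lambda^m\cdot2^{j+2}\cdot4\cdot2^{-3j/2}\le438\lambda^m.$$

By (16), $\int\|y-o\|^2\,d\nu\le(s+917)\lambda^m$. The mean squared distance between two independent points of $\nu$ is at most twice this. So
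$$\bar D_p(x)\le\big(2(s+917)\lambda^m\big)^{\beta/2}.\tag{17}$$
Dividing (14) by (17) gives $L_p(x)\ge\lambda^6/(1+917/s)\ge1-1000/s$. ∎

**Proof of Theorem 4(b).** If $d<2^{17}$, the claimed bound is negative and holds trivially. Otherwise take the largest power of two $s$ with $2^{15}s^2\le d$, and embed $\mu$ in $\mathbb R^d$. Since $s\ge\sqrt d/400$, Theorem 10 gives the claim. ∎

**Intrinsic dimension.** By (12) and (13), strings that first differ at index $n$ have images at squared distance between $s\lambda^n$ and $3s\lambda^n$. So $\mu$ is Ahlfors regular of dimension $2\ln2/\ln(1/\lambda)$, which is of order $\sqrt d$.

## 6 Consequences for Finite Samples

**Sampling.** Condition on $X_1=x$. Order the other objects by distance from $x$, breaking ties with independent uniform marks. The population mass preceding an object in this order is uniform on $[0,1]$. Let $P$ be the $(k+1)$-st smallest of these $N-1$ independent uniform variables, where $k\le N-2$. Then $P$ is independent of $X_1$ and has mean $(k+1)/N$. Given $X_1=x$ and $P=p$, the $k$ nearest neighbours, listed in random order, are i.i.d. from $\nu_{x,p}$.

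**Many neighbourhood sizes.** Both halves of Theorem 4 carry over to the empirical score.

**Theorem 11 (False detections over a range of $k$).** Fix $d\ge1$ and $\beta\in[1,2]$, and let $N\to\infty$.

(a) Let $\mu$ be atomless, $2\le k_N=o(N)$ and $\alpha\in(0,1)$. The expected fraction of objects with $LDOF_k\ge1-c/\sqrt d$ for all $k\in[k_N,\alpha N]$ tends to $0$.

(b) For some atomless $\mu$, with probability tending to $1$, all $N$ objects have $LDOF_k\ge1-C/\sqrt d$ for all $k\in[d\ln N,N/4]$.

Changing only the constant in front of $1/\sqrt d$ thus moves the worst-case limiting false-detection rate from $0$ to $1$. The speed of convergence in (a) depends on $\mu$.

**Proof.** (a) For almost every $x$, Theorem 4(a) gives a $p<\alpha$ with $L_p(x)<1-c/\sqrt d$. Take $k=\lceil pN\rceil$, so that $P\to p$ in probability. Given $X_1=x$, continuity in $p$ and Chebyshev's inequality show that $LDOF_k(X_1)\to L_p(x)$ in probability. Dominated convergence over $x$ finishes the proof.

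(b) We may assume $\sqrt d>C$. Take the measure of Section 5. Except with probability $Ne^{-\Omega(N)}$, we have $P\le\frac12$ for every object and every $k\le N/4$.

Fix an object and $k$, condition on its position and on $P=p\le\frac12$, and divide all distances by $(2s\lambda^m)^{\beta/2}$. By (15), the distances within the neighbourhood then lie in $[0,6]$. By (14) and (17), the numerator of $LDOF_k$ has mean at least $1-6/s$, and the denominator has mean at most $1+917/s$.

By Hoeffding's inequality [17], a sample mean or order-two U-statistic with terms in $[0,6]$ deviates from its expectation by $1/s$ in a given direction with probability at most $\exp(-\lfloor k/2\rfloor/(18s^2))$. This is at most $N^{-3}$ when $k\ge d\ln N$. Outside these two events, $LDOF_k\ge(1-7/s)/(1+918/s)\ge1-1000/s$. A union bound over the objects and $k$ completes the proof. ∎

**One neighbourhood size.** The range of sizes in Theorem 11(a) cannot be replaced by one prescribed local size.

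**Theorem 12 (No threshold for a single $k$).** There is an atomless $\mu$ on $[0,1]$ such that $LDOF_k(X_1)\to\infty$ in probability, for every $\beta\in[1,2]$ and every deterministic sequence $2\le k=o(N)$.

On this distribution, any fixed threshold flags a fraction of the sample tending to $1$.

**Proof.** Start from the cell $[0,1]$ with mass $1$. For $j\ge1$, give each cell of generation $j-1$ a total of $n_j=\sum_{t=1}^{4^j}2^t$ children. In coordinates where the parent is $[0,1]$, child $i$ is the interval
$$[(1-\varepsilon_j)z_i,\ z_i],\qquad\varepsilon_j=8^{-j},\quad z_i=\varepsilon_j^{\,n_j-i},\quad1\le i\le n_j.$$
For each $t=1,\dots,4^j$, assign to $2^t$ of the children the fraction $4^{-j}2^{-t}$ of the parent's mass each. This defines an atomless $\mu$. From a point of child $i$, the nearest mass is that child itself. Next come the earlier siblings, which all lie in $[0,\varepsilon_jz_i]$.

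Let $w_j$ be the mass of the generation-$j$ cell containing $X_1$, and condition on $P=p$. Let $B_j$ be the event that $|\log_2(p/w_j)|\le j+1$, or that the earlier siblings of this cell have total mass below $2^{-j}w_{j-1}$. Given $w_{j-1}$, the number $\log_2w_j$ is uniform on $4^j$ consecutive integers. Hence
$$\mathbb P(B_j)\le(2j+3)4^{-j}+2^{1-j},$$
which is summable and does not depend on $p$.

Let $j$ be the generation with $w_j<p\le w_{j-1}$. As $p\to0$, this $j$ tends to infinity uniformly in $X_1$. So with probability tending to $1$, neither $B_{j-1}$ nor $B_j$ occurs. Then $p>2^jw_j$, and the earlier siblings have mass greater than $p$. Thus $\nu_{X_1,p}$ gives mass at most $2^{-j}$ to the cell of $X_1$, and the rest to its earlier siblings.

By Markov's inequality, with probability at least $1-2^{-j/2}$, at most a fraction $2^{-j/2}$ of the $k$ neighbours lie in that cell. In that case, for $j\ge2$,
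$$LDOF_k(X_1)\ge\frac{\frac12(\frac34z_i)^\beta}{(2\cdot2^{-j/2}+\varepsilon_j)\,z_i^\beta}\ge\frac{2^{j/2}}{11}.$$
Finally, $k=o(N)$ implies $P\to0$ in probability. ∎

## 7 Conclusion

We have determined how far the limit theorem for LDOF extends to arbitrary atomless data in $\mathbb R^d$. For one prescribed size $k=o(N)$, no finite threshold remains valid. Over all small neighbourhood masses, the optimal threshold is $1-\Theta(1/\sqrt d)$, and for squared distance it equals $1/2$ only on the line.

Our two constants are far apart. The results fix the order of $1-\tau_d$, but do not give a useful numerical threshold below $1$ in moderate dimensions. The exact value of $\tau_2$ remains open, as does the question of whether $\sqrt d\,(1-\tau_d)$ converges.
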